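# Root-n Variance Estimation in Every Dimension for Nonparametric Regression with Errors of Known Non-Normal Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonparametric regression functions with one derivative, known estimators of the error variance lose the rate $n^{-1/2}$ once the dimension $d$ of the predictor exceeds 4. We ask which error laws cause this loss. Suppose that the error law is known up to scale and has a finite fourth moment. If it is not normal, we show that the variance can be estimated at the rate $n^{-1/2}$ in every dimension, for every Hölder smoothness $\alpha>0$ and every design in the unit cube. For regular error densities and bounded design densities we also find the exact asymptotic minimax risk, except when $d/(2\alpha)$ is an integer larger than one. It is a step function of $d/\alpha$. For classes of continuously differentiable functions the risk is found in every dimension.

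*AMS subject classifications.* Primary 62G08; Secondary 62G20, 62C20.

*Keywords.* Variance estimation, multivariate regression, efficiency bound, Bhattacharyya scores.

## 1. Introduction

Consider the regression model

$$Y_i=m(X_i)+\sigma Z_i\qquad(1\le i\le n),\tag{1.1}$$

where $m$ is an unknown function on $[0,1]^d$ and the $Z_i$ are independent, with a common law $G$ of mean zero and variance one. The target is the error variance $\tau=\sigma^2$. Lee, Kim and Park (2006) estimated it by averaging $(Y_i-Y_j)^2/2$ over pairs with nearby predictors. For continuously differentiable $m$, their mean squared error has order $n^{-1}+n^{-8/(d+4)}$. They remarked, without proof, that root-$n$ consistency is out of reach for $d>4$. In this paper we ask for which laws $G$ that is true, and what the dimension costs for the other laws.

Earlier minimax results put the boundary of root-$n$ estimation at $d=4\alpha$, where $\alpha$ is the smoothness of $m$. They fall into two groups. The first concerns regular fixed designs, where the rate beyond the boundary is $n^{-2\alpha/d}$ (Spokoiny, 2002; Wang *et al.*, 2008; Cai *et al.*, 2009). The second concerns random designs. There the rate is $n^{-4\alpha/(d+4\alpha)}$ for $\alpha\le1$ (Robins *et al.*, 2008; Shen *et al.*, 2020). For $\alpha>1$ and a rough design density, Aronow and Lopatto (2026) and Dobriban *et al.* (2026) obtained the rate $n^{-2(\alpha+1)/(d+4)}$, and the former showed that its exponent is optimal. The lower bounds in these papers either use normal errors or let the error law vary.

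We take $G$ to be known, so that only the scale of the errors is unknown. This is an additional assumption, but a familiar one. For example, Weibull and log-logistic lifetime models have extreme-value and logistic errors on the logarithmic scale.

Our method draws on ideas from work on nuisance parameters. Waterman and Lindsay (1996) reduced the effect of such parameters by making a score orthogonal to the higher order scores of Bhattacharyya (1946); see also Bonhomme *et al.* (2024). Mackey *et al.* (2018) and Jin *et al.* (2025) showed that non-normal noise permits higher order orthogonality in partially linear models. Jin *et al.* also showed that the $j$th cumulant of regression residuals has a bias of $j$th order in the error of the fit. For light-tailed $G$ and a polynomially consistent fit, root-$n$ consistency in (1.1) could be deduced from that result. These works do not determine how many orders of orthogonality the regression model forces on an estimator, or the resulting minimax risk.

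Our aim is to determine both. Let $G$ have a regular density $g$, let the design density be bounded, and let $m$ range over a class of continuously differentiable functions as specified in Section 2. We show that the minimax value $R_n$ of $E(\hat\tau/\tau-1)^2$ satisfies

$$nR_n\longrightarrow 4\left[\min_{c_1,\dots,c_k}\int\frac{\{(zg)'+c_1g'+\dots+c_kg^{(k)}\}^2}{g}\,dz\right]^{-1},\qquad k=\max\{1,\lceil d/2\rceil-1\}.\tag{1.2}$$

The limit is infinite only if $g$ is normal and $d>4$. For every other law the dimension affects the constant and not the rate. The usual semiparametric information bound is the case $k=1$ of (1.2). Ritov and Bickel (1990) showed that such bounds can be unattainable under weak smoothness. Here the usual bound is replaced by a sequence of attainable ones, with one new nuisance direction for every two dimensions.

We also evaluate (1.2) in closed form for two laws. It grows like $2d$ for extreme-value errors and like $d^2/2$ for logistic errors.

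## 2. Results

We assume that the $Z_i$ are independent of the design, that $G$ is known and has a finite fourth moment, and that $\tau\in[\tau_1,\tau_2]$ for given $0<\tau_1<\tau_2$. Call these conditions (A). Below, $Z$ has law $G$.

Two kinds of classes $\mathcal M$ of regression functions are considered.

- The Hölder ball $\mathcal H(\alpha,L)$, with $\alpha,L>0$. Put $r=\lceil\alpha\rceil-1$. The partial derivatives of $m$ of orders $0,\dots,r$ are bounded by $L$, and those of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $L$.
- The class $\mathcal C(\omega,L)$, defined by $|m|\le L$, $|\nabla m|\le L$ and $|\nabla m(x)-\nabla m(y)|\le\omega(|x-y|)$. Here $\omega$ is nondecreasing, and as $t\downarrow0$ we have $\omega(t)\to0$ and $\omega(t)/t^\gamma\to\infty$ for every $\gamma>0$. For this class put $r=1$.

Every continuously differentiable function on the cube belongs to some $\mathcal C(\omega,L)$. The minimax risk is

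$$R_n=\inf_{\hat\tau}\ \sup_{m\in\mathcal M,\ \tau\in[\tau_1,\tau_2]}E(\hat\tau/\tau-1)^2 .$$

Let $\mathcal D$ be the space of infinitely differentiable functions on $\mathbb R$ with compact support. For $k\ge1$ define

$$\Psi_k=\{\psi\in\mathcal D:\ E\psi^{(j)}(Z)=0,\ 0\le j\le k\},$$

$$V_k=\inf\{E\psi(Z)^2:\ \psi\in\Psi_k,\ EZ\psi'(Z)=1\},$$

where the infimum of the empty set is $\infty$. For $\psi\in\Psi_k$ we have $E\psi(Z+\theta)=O(|\theta|^{k+1})$. The estimator applies such a function, in place of the square, to local differences of the responses.

To construct it, fix $\psi\in\Psi_k$ with $EZ\psi'(Z)=1$ and a large even integer $N$. Divide $[0,1]^d$ into $K^d$ equal cubes, where $K=\lfloor(n/N^2)^{1/d}\rfloor$. Within each cube, split the observations into groups of size $N$ in order of their indices, and discard the fewer than $N$ that remain. The number $M$ of groups satisfies

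$$n(1-1/N)\le MN\le n.\tag{2.1}$$

In each group, let $H$ be the orthogonal projection of $\mathbb R^N$ onto the values of polynomials of degree at most $r$ at its design points. Let $e_i$ be the coordinates of $(I-H)Y$. Let $W_i$ be the coordinates of $(I-H)\mathbf Z$, where $\mathbf Z$ is the vector of the $Z_i$ in the group. Given the design, the law of $W_i$ is known.

We adjust $\psi$ to this law. Choose $\chi_0,\dots,\chi_k\in\mathcal D$ such that $E\chi_l^{(j)}(Z)$, for $0\le j,l\le k$, is one if $j=l$ and zero otherwise. Such functions exist by Lemma 1. Taking expectations given the design, put

$$A_i=\big(E\chi_l^{(j)}(W_i)\big)_{0\le j,l\le k},\qquad v_i=\big(E\psi^{(j)}(W_i)\big)_{0\le j\le k}.$$

If the operator norm of $A_i-I$ is at most $1/2$, let $\psi_i=\psi-\sum_l(A_i^{-1}v_i)_l\,\chi_l$. Otherwise let $\psi_i=0$. In both cases

$$E\psi_i^{(j)}(W_i)=0\qquad(0\le j\le k).\tag{2.2}$$

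The estimating function for $\log\sigma$ is the average over the retained observations,

$$T_n(u)=(MN)^{-1}\sum_i\psi_i(e^{-u}e_i).$$

A preliminary estimate selects its root. Split each group into pairs, and let $\bar\beta$ be the average of $1-\exp(-|Y_i-Y_j|)$ over these pairs. Put $\beta(\sigma)=1-E\exp(-\sigma|Z_1-Z_2|)$, and let $\tilde\sigma$ minimize $|\beta(\cdot)-\bar\beta|$ on $[\tau_1^{1/2},\tau_2^{1/2}]$. Let $\hat u$ be the smallest minimizer of $|T_n(u)|$ subject to $|u-\log\tilde\sigma|\le2N^{-1/2}$. The estimator $\hat\tau$ is $e^{2\hat u}$ truncated to $[\tau_1,\tau_2]$.

**Theorem 1.** *Assume (A) and let $k\ge1$. Then $V_k=\infty$ if and only if $G$ is normal and $k\ge2$. Suppose that $V_k<\infty$, and that either $\mathcal M=\mathcal H(\alpha,L)$ with $d<2(k+1)\alpha$, or $\mathcal M=\mathcal C(\omega,L)$ with $d\le2(k+1)$. For every $\varepsilon>0$ one can choose $\psi$ and $N$ so that*

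$$\limsup_{n\to\infty}\ \sup\ nE\{(\hat\tau/\tau-1)^2\mid X_1,\dots,X_n\}\le4V_k+\varepsilon .$$

*The supremum is over $m\in\mathcal M$, $\tau\in[\tau_1,\tau_2]$ and all designs $X_1,\dots,X_n\in[0,1]^d$.*

Taking $k$ large shows that every non-normal $G$ satisfying (A) permits root-$n$ estimation, whatever $d$ and $\alpha$ are.

For the lower bound we assume that the $X_i$ are independent with a bounded density $f$, which may be known. We also assume that $G$ has a positive, $k$ times continuously differentiable density $g$, and that

$$s(z)=-1-\frac{zg'(z)}{g(z)},\qquad b_j(z)=(-1)^j\frac{g^{(j)}(z)}{g(z)}\quad(1\le j\le k)$$

belong to $L^2(G)$. Call these conditions (B$_k$). The function $s$ is the score for scale, and the $b_j$ are the Bhattacharyya scores for location.

**Theorem 2.** *Under (A) and (B$_k$),*

$$V_k^{-1}=\min_{c_1,\dots,c_k}E\Big\{s(Z)-\sum_{j=1}^kc_jb_j(Z)\Big\}^2.\tag{2.3}$$

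*Moreover, $\liminf nR_n\ge4V_k$ in each of the following cases: $k=1$; $\mathcal M=\mathcal H(\alpha,L)$ with $d>2k\alpha$; $\mathcal M=\mathcal C(\omega,L)$ with $d>2k$.*

The two theorems together give the exact risk.

**Corollary.** *Under (A) and (B$_k$), $nR_n\to4V_k$ in the following cases:*

1. *$\mathcal M=\mathcal C(\omega,L)$ and $k=\max\{1,\lceil d/2\rceil-1\}$;*
2. *$\mathcal M=\mathcal H(\alpha,L)$, $d/(2\alpha)\notin\{2,3,\dots\}$ and $k=\max\{1,\lfloor d/(2\alpha)\rfloor\}$.*

The limit does not depend on $f$, $L$ or $\omega$. For a Hölder ball with $d=2k\alpha$ and $k\ge2$, the theorems place all limit points of $nR_n$ in $[4V_{k-1},4V_k]$. We do not determine the limit in that case.

For normal errors and $d>4$, the first case gives $nR_n\to\infty$ under every bounded design density. This proves the remark of Lee, Kim and Park (2006). It also shows that the assumption on the shape cannot simply be dropped, since any model that contains the normal errors inherits this lower bound.

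The value of $k$ has a simple explanation. The design resolves distances of order $n^{-1/d}$. At that scale $m$ can fluctuate by $n^{-\alpha/d}$, and the fluctuation acts as additional noise. Its $j$th moment can exceed $n^{-1/2}$ exactly when $d>2j\alpha$, and then $b_j$ becomes a nuisance direction. For the normal law $s=b_2$, so no information survives the second step.

We now compute $V_k$ for three non-normal laws. Centering and rescaling $g$ multiply each $b_j$ by a constant and change $s$ by a multiple of $b_1$. Thus (2.3) may be computed from any convenient member of the location-scale family.

*Extreme-value errors.* Let $g(z)=xe^{-x}$ with $x=e^{-z}$, so that $x$ is standard exponential. Then $b_j$ is a polynomial of degree $j$ in $x$, and $s=-1-(1-x)\log x$. The orthonormal Laguerre polynomials satisfy $E\{-L_j(x)\log x\}=1/j$ for $j\ge1$, and

$$(1-x)L_j=(j+1)L_{j+1}-2jL_j+jL_{j-1}.$$

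Hence $E(sL_j)=1/(j-1)$ for $j\ge2$, and

$$V_k^{-1}=\sum_{j\ge k}j^{-2}.$$

*Logistic errors.* Here $x=\tanh(z/2)$ is uniform on $(-1,1)$, $b_j$ is a polynomial of degree $j$ in $x$, and $s=xz-1$. The Legendre polynomials satisfy $E\{zP_j(x)\}=2/\{j(j+1)\}$ for odd $j$. Their recurrence gives $E(sP_{2j})=1/\{(2j-1)(j+1)\}$ for $j\ge1$. Since $s$ is even and $EP_{2j}^2=1/(4j+1)$,

$$V_k^{-1}=\sum_{j>k/2}\frac{4j+1}{(2j-1)^2(j+1)^2}.$$

**Table 1.** *The limit of $nR_n$ for the class $\mathcal C(\omega,L)$.*

| Error law | $d\le4$ | $d=5,6$ | $d=7,8$ | $d=9,10$ | $d=11,12$ |
|---|---|---|---|---|---|
| Normal | 2 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Extreme-value | 2.43 | 6.20 | 10.13 | 14.09 | 18.07 |
| Logistic | 2.80 | 22.23 | 22.23 | 58.10 | 58.10 |

*Uniform errors.* Choose $\psi\in\mathcal D$ equal to one near both endpoints of the support, with $E\psi(Z)=0$ and $E\psi(Z)^2$ arbitrarily small. Integration by parts gives $\psi\in\Psi_k$ for all $k$, and $EZ\psi'(Z)=1$. Thus $V_k=0$, and Theorem 1 gives $R_n=o(n^{-1})$ in every dimension.

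## 3. Proof of Theorem 1

Define linear functionals on $\mathcal D$ by $\Lambda_j(\psi)=E\psi^{(j)}(Z)$ and $\Lambda(\psi)=EZ\psi'(Z)$.

**Lemma 1.** *The functionals $\Lambda_0,\dots,\Lambda_k$ are linearly independent. Also, $V_k=\infty$ if and only if $G$ is normal and $k\ge2$.*

*Proof.* Suppose that $a\Lambda=\sum_{j=0}^kc_j\Lambda_j$ on $\mathcal D$. Apply this to $e^{itz}$ multiplied by smooth cutoff functions that tend to one. By dominated convergence, the characteristic function $\phi$ of $G$ satisfies

$$a\,t\phi'(t)=\phi(t)\sum_{j=0}^kc_j(it)^j.$$

If $a=0$, the polynomial vanishes near the origin, so all $c_j$ are zero. This proves independence.

If $V_k=\infty$, then $\Lambda$ vanishes on the common kernel $\Psi_k$ of the $\Lambda_j$. Hence such a relation holds with $a=1$. Setting $t=0$ gives $c_0=0$, and solving the differential equation gives $\phi=e^P$ for a polynomial $P$ of degree at most $k$. By the theorem of Marcinkiewicz (1939), a characteristic function of this form has $\deg P\le2$. Since $G$ has variance one, it is normal and $k\ge2$. Conversely, $\Lambda=\Lambda_2$ for the normal law, by integration by parts. ∎

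For the rest of this section we condition on the design. Constants $C$ do not depend on $n$, $N$, the design, $m$ or $\tau$. Terms $o(1)$ refer to $n\to\infty$ with $N$ fixed, and are uniform in the design, $m$ and $\tau$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 2.** *The $\psi_i$ are supported in a fixed compact set, and their derivatives of each fixed order are uniformly bounded. In every group,*

$$\Big|\sum_iEW_i\psi_i'(W_i)-N\Big|\le CN^{1/2},\tag{3.1}$$

$$\Big\|\sum_i\psi_i(W_i)-\sum_i\psi(Z_i)\Big\|_2\le C.\tag{3.2}$$

*Proof.* Put $U=H\mathbf Z$ and $\lambda_i=H_{ii}$. Then $W_i=Z_i-U_i$ and $EU_i^2=\lambda_i\le1$. Also, $\sum_i\lambda_i=\operatorname{rank}H\le p$, where $p=\binom{r+d}{d}$.

The derivatives of $\psi$ and of the $\chi_l$ are Lipschitz, so

$$\|A_i-I\|+|v_i|\le C\lambda_i^{1/2}.$$

It follows that $\zeta_i=\psi_i-\psi$ is a linear combination of $\psi,\chi_0,\dots,\chi_k$ with coefficients bounded by $C\lambda_i^{1/2}$. This also holds when $\psi_i$ was set to zero, since $\lambda_i$ is then bounded away from zero. The first assertion follows.

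Since $z\psi'(z)$ is Lipschitz and $EZ\psi'(Z)=1$, we have $|EW_i\psi_i'(W_i)-1|\le C\lambda_i^{1/2}$. Summing and using $\sum_i\lambda_i^{1/2}\le(Np)^{1/2}$ gives (3.1).

For (3.2), Taylor's formula gives

$$\sum_i\{\psi_i(W_i)-\psi(Z_i)\}=\sum_i\zeta_i(Z_i)-\sum_i\psi'(Z_i)U_i+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C(p+|U|^2).\tag{3.3}$$

The left side has mean zero by (2.2). It therefore suffices to bound the standard deviation of each term on the right. The first has variance at most $C\sum_i\lambda_i\le Cp$.

For the other two, let $o_1,o_2,\dots$ be an orthonormal basis of the range of $H$. It has at most $p$ elements. With $\psi'$ applied coordinatewise,

$$|U|^2=\sum_l(o_l^t\mathbf Z)^2,\qquad\sum_i\psi'(Z_i)U_i=\sum_l\{o_l^t\psi'(\mathbf Z)\}(o_l^t\mathbf Z).$$

If $\xi$ has independent, identically distributed, centered coordinates and $o$ is a unit vector, then $E(o^t\xi)^4\le3E\xi_1^4$. This applies to $\mathbf Z$. It also applies to $\psi'(\mathbf Z)$, since $E\psi'(Z)=0$. By the Cauchy–Schwarz inequality, both sums have bounded $L^2$ norms. ∎

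We now bound the risk. Put $u_0=\log\sigma$, $\eta=N^{-1/2}$ and $v=E\psi(Z)^2$. Write $e_i=\sigma W_i+\theta_i$, where $\theta$ is $I-H$ applied to the values of $m$ in the group.

On each cube, $m$ differs from a Taylor polynomial of degree at most $r$ by $O(K^{-\alpha})$ for $\mathcal H(\alpha,L)$, and by $o(K^{-1})$ for $\mathcal C(\omega,L)$. The matrix $I-H$ annihilates this polynomial and is a contraction in Euclidean norm. Hence $\Delta=\max_i|\theta_i|$ is $O(n^{-\alpha/d})$ in the first case and $o(n^{-1/d})$ in the second, for fixed $N$. The condition on $d$ gives

$$\Delta^{k+1}=o(n^{-1/2}).$$

Now $T_n(u_0)$ is the average of $\psi_i(W_i+\theta_i/\sigma)$. By (2.2) and Taylor's formula,

$$|ET_n(u_0)|\le C\Delta^{k+1}=o(n^{-1/2}).$$

By (3.2), the sum over one group has standard deviation at most $(Nv)^{1/2}+C+CN\Delta$. The groups are independent, so (2.1) yields

$$nET_n(u_0)^2\le\frac{(v^{1/2}+C\eta)^2}{1-\eta^2}+o(1).\tag{3.4}$$

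Next, $-T_n'(u)$ is the average of $z\psi_i'(z)$ at $z=e^{-u}e_i$. Lemma 2 gives

$$-ET_n'(u_0)\ge1-C\eta-o(1),\qquad\sup_u|T_n''(u)|\le C.$$

The function $\beta$ is continuous and strictly increasing, and $E\bar\beta=\beta(\sigma)+o(1)$. Each of $\bar\beta$, $T_n(u_0)$ and $T_n'(u_0)$ is an average of $M$ independent bounded variables. Hoeffding's inequality therefore shows that, outside an event of probability $o(n^{-1})$,

$$|\log\tilde\sigma-u_0|\le\eta,\qquad|T_n(u_0)|\le\eta/2,\qquad\inf_{|u-u_0|\le3\eta}\{-T_n'(u)\}\ge1-C\eta.\tag{3.5}$$

Take $N$ so large that $C\eta\le1/2$ in (3.5). When (3.5) holds, the interval used to define $\hat u$ contains $[u_0-\eta,u_0+\eta]$ and lies in $[u_0-3\eta,u_0+3\eta]$. The function $T_n$ is strictly decreasing on the larger interval and has a root in the smaller one. Thus $\hat u$ is that root, and

$$|\hat\tau/\tau-1|\le2e^{2\eta}|\hat u-u_0|\le\frac{2e^{2\eta}}{1-C\eta}\,|T_n(u_0)|.$$

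When (3.5) fails, the loss is at most $(\tau_2/\tau_1)^2$. By (3.4), the upper limit in the theorem is at most

$$\frac{4e^{4\eta}(v^{1/2}+C\eta)^2}{(1-C\eta)^2(1-\eta^2)}.$$

Choosing first $\psi$ with $v$ close to $V_k$, and then $N$ large, completes the proof. ∎

## 4. Proof of Theorem 2

We first prove (2.3). Put $b_0=1$. For $\psi\in\mathcal D$, integration by parts gives

$$\Lambda_j(\psi)=E\psi(Z)b_j(Z),\qquad\Lambda(\psi)=E\psi(Z)s(Z).$$

The functions $g,\dots,g^{(k)}$, $zg$ and $(zg)'$ are integrable. Hence $s,b_1,\dots,b_k$ have mean zero.

The space $\mathcal D$ is dense in $L^2(G)$, and $\psi-\sum_j\Lambda_j(\psi)\chi_j\in\Psi_k$ for every $\psi\in\mathcal D$. It follows that $\Psi_k$ is dense in the orthogonal complement of $b_0,\dots,b_k$. Let

$$S=s-\sum_{j=1}^kc_jb_j$$

be the projection of $s$ on this complement, and put $J=ES(Z)^2$. Then $\Lambda(\psi)=E\psi(Z)S(Z)$ on $\Psi_k$. The Cauchy–Schwarz inequality and density give $V_k=1/J$, which is (2.3).

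For the lower bound we use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $p_u$, $|u|\le a$, be densities that are absolutely continuous in $u$, with centered scores and Fisher information at most $\mathcal I$. If $u$ has prior density $a^{-1}\cos^2\{\pi u/(2a)\}$, every estimator satisfies

$$E(\hat u-u)^2\ge(\mathcal I+\pi^2/a^2)^{-1}.\tag{4.1}$$

The class $\mathcal C(\omega,L)$ contains a ball $\mathcal H(\alpha,L')$ for every $\alpha\in(1,2)$. If $d>2k$, we can choose such an $\alpha$ with $d>2k\alpha$. It is therefore enough to treat Hölder balls. After rescaling the responses, we may assume that $\tau_1<1<\tau_2$.

Fix $A>0$ and $\rho\in(0,1)$, put $a=An^{-1/2}$, and let $\sigma=e^u$ for $|u|\le a$. We construct a distribution of $m$ for each $u$ such that, uniformly in $u$,

$$P\{m\notin\mathcal H(\alpha,L)\}=o(1),\tag{4.2}$$

$$\mathcal I_n(u)\le n\{J+C\rho+o(1)\}.\tag{4.3}$$

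Here $\mathcal I_n(u)$ is the Fisher information in the data after $m$ is integrated out, and $C$ does not depend on $A$ or $\rho$.

If $k=1$, take the constant function $m=-c_1u$. The score of one observation is $s(Z)-c_1e^{-u}b_1(Z)$, so (4.2) and (4.3) hold.

Now let $k\ge2$ and $d>2k\alpha$. We use independent random bumps, as in Wang *et al.* (2008) and Shen *et al.* (2020), but let their law move with $u$. Choose $\gamma$ with $1/d<\gamma<1/(2k\alpha)$, and put

$$h=1/\lceil n^\gamma\rceil,\qquad\delta=h^\alpha/(\log n)^2.$$

Then

$$nh^d\to0,\qquad n^{-1/2}\delta^{-k}\to0.\tag{4.4}$$

Let $\mu$ be the logistic density with scale $\delta$. Its derivatives satisfy $|\mu^{(j)}|\le C\delta^{-j}\mu$ for $j\le k$. Define

$$\mu_u=\mu-u\sum_{j=1}^k(-1)^jc_j\mu^{(j)}.$$

By (4.4), $\mu_u/\mu\to1$ uniformly on $\mathbb R$ and in $|u|\le a$. Also, $\mu_u$ integrates to one. It is thus a probability density for large $n$.

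Choose an infinitely differentiable $w:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on a set of volume at least $1-\rho$. Divide the unit cube into cubes $Q=x_Q+[0,h]^d$, and put

$$m(x)=\sum_Q\xi_Q\,w\{(x-x_Q)/h\},$$

where the $\xi_Q$ are independent with density $\mu_u$. The bumps have disjoint supports. Hence there is $c>0$, independent of $n$, such that $m\in\mathcal H(\alpha,L)$ whenever $\max_Q|\xi_Q|\le ch^\alpha$. This fails with probability at most $4h^{-d}\exp\{-c(\log n)^2\}$, which proves (4.2).

Next we prove (4.3). Given the design, the responses in different cubes are independent. Consider a cube with $l\ge1$ design points, at which its bump takes the values $w_1,\dots,w_l$. The density of its responses is

$$p_u(y)=\int\mu_u(\xi)q_u(y\mid\xi)\,d\xi,\qquad q_u(y\mid\xi)=\prod_{i=1}^le^{-u}g(z_i),\qquad z_i=e^{-u}(y_i-w_i\xi).$$

We have $\partial_uq_u=q_u\sum_is(z_i)$ and $\partial_\xi^jq_u=e^{-ju}B_jq_u$, where

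$$B_j=\sum_{j_1+\dots+j_l=j}\frac{j!}{j_1!\cdots j_l!}\prod_{i=1}^lw_i^{j_i}b_{j_i}(z_i).$$

Under the model, the $z_i$ are independent with law $G$ and are independent of $\xi$. Each product contains between one and $j$ factors $b_{j_i}$ with $j_i\ge1$. Therefore $EB_j=0$ and $\|B_j\|_2\le Cl^j$ for $1\le j\le k$.

By Fubini's theorem, $p_u(y)$ is absolutely continuous in $u$ for almost every $y$, and it may be differentiated under the integral. Also, for almost every $y$, the products $\mu^{(j')}\partial_\xi^jq_u$ with $j,j'\le k$ are integrable in $\xi$. We can thus integrate by parts without boundary terms, and obtain

$$\partial_up_u(y)=\int\Gamma\,\mu_u(\xi)q_u(y\mid\xi)\,d\xi,\qquad\Gamma=\sum_{i=1}^ls(z_i)-\frac{\mu(\xi)}{\mu_u(\xi)}\sum_{j=1}^kc_je^{-ju}B_j.$$

The score of the cube is therefore $E(\Gamma\mid y)$. It is centered, and its variance is at most $E\Gamma^2$.

In all cases $E\Gamma^2\le Cl^{2k}$. If $l=1$ and $w_1=1$, then $B_j=b_j(z_1)$ and $\|\Gamma-S(z_1)\|_2=o(1)$. In that case $E\Gamma^2=J+o(1)$.

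The expected number of design points at which the bump is not equal to one is at most $n\rho\sup f$. The number $l_Q$ of points in $Q$ is binomial with a mean $\nu_Q$, where $\sum_Q\nu_Q=n$ and $\max_Q\nu_Q\le nh^d\sup f\to0$. Hence

$$\sum_QE\big(l_Q^{2k};\,l_Q\ge2\big)\le\sum_Q\sum_{l\ge2}\frac{l^{2k}\nu_Q^{\,l}}{l!}\le C\sum_Q\nu_Q^2=o(n).$$

The law of the design does not depend on $u$. Summing the conditional information over the cubes and averaging over the design now gives (4.3).

Finally, let $\hat\tau$ be any estimator. Truncating it to $[e^{-2a},e^{2a}]$ does not increase its loss when $|u|\le a$, and makes that loss $O(n^{-1})$. With $\hat u=\frac12\log\hat\tau$ we then have

$$|\hat\tau/\tau-1|\ge2e^{-4a}|\hat u-u|.$$

By (4.2), regression functions outside $\mathcal H(\alpha,L)$ contribute $o(n^{-1})$ to the Bayes risk. It follows from (4.1) and (4.3) that

$$\liminf_{n\to\infty}nR_n\ge\frac{4}{J+C\rho+\pi^2/A^2}.$$

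Letting $\rho\to0$ and $A\to\infty$ gives the bound $4/J=4V_k$, including the case $J=0$. ∎
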